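\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Learnability Bound for Multi-Agent Information Combining:\\ A Correction and a Two-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that combines biased agents can lower its error by learning the part of each bias that covariates predict. The main theorem of Alamouti and Arjomandi (arXiv:2510.25793) bounds the relative improvement by a weighted fraction of learnable error, plus a remainder of order $N^{-1/2}$ for $N$ samples. That theorem is false as stated, so it cannot be proved at full strength. It fails for two agents, and it fails for the parameters of its authors' own example.

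We prove the sharp statement that replaces it. The correct bound adds one explicit quantity $\Delta$ to both the numerator and the denominator of the claimed bound. The original inequality holds for all algorithms if and only if $\Delta\le 0$, and it then holds with no remainder. The proof consists of two applications of the identity that defines inverse-variance weights. It needs no Lagrange multipliers, no consistency assumption and no regression rates.
\end{abstract}

\section{Introduction}

Sensors, forecasters and human annotators make errors that depend on the conditions in which they work. A designer who combines their reports has two ways to do better than a plain average. One is to subtract the predictable part of each error. The other is to give more weight to the more reliable agents. How much can the two achieve together?

Alamouti and Arjomandi \cite{AA} study this question for $K$ agents who report on a parameter $\theta_t\in\mathbb{R}^d$ through
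\begin{equation}\label{eq:model}
Y_{i,t}=\theta_t+f_i(X_{i,t})+\nu_{i,t}+\varepsilon_{i,t}.
\end{equation}
Here $f_i$ is the bias that the covariates $X_{i,t}$ predict, $\nu_{i,t}$ is the remaining bias, and $\varepsilon_{i,t}$ is noise of variance $\sigma_i^2$. Let $\beta_i^2$ be the mean square of the whole bias, $\lambda_i$ its predictable fraction, and $w_i^*$ the optimal weights. Theorem~1 of \cite{AA} asserts that every bias learning algorithm using $N$ samples satisfies
\begin{equation}\label{eq:claim}
\eta:=1-\frac{\mathrm{MSE}_{\mathrm{achieved}}}{\mathrm{MSE}_{\mathrm{baseline}}}
\;\le\;
\frac{\sum_{i} w_i^*\lambda_i\beta_i^2}{\sum_{i} w_i^*(\beta_i^2+\sigma_i^2)}+O(N^{-1/2}),
\end{equation}
where the baseline is the plain average of the uncorrected reports.

\textbf{Inequality \eqref{eq:claim} is false in general.} Take two scalar agents with $f_1=f_2=0$ and independent centered errors of variances $1$ and $3$. Nothing is learnable, so the fraction on the right of \eqref{eq:claim} is zero whatever weights are put into it. The plain average has mean squared error $1$. The weights $(3/4,1/4)$ give $9/16+3/16=3/4$. Thus $\eta=1/4$ for every $N$.

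This paper makes three contributions. First, we prove the sharp bound in two short steps, which also determine exactly when \eqref{eq:claim} is true (Theorem~\ref{thm:main}). Second, we recover the intended conclusion of \cite{AA}, that learnability limits the gain, by measuring the gain against a well-weighted baseline (Corollary~\ref{cor:learn}). Third, we show that \eqref{eq:claim} is violated by a learner that knows neither the biases nor the variances and never sees $\theta_t$. A reader who wants only the proof needs Section~\ref{sec:theory} up to the end of the proof of Theorem~\ref{thm:main}.

\section{Related Work}

\subsection{Multi-Source Information Fusion}

The optimality of inverse-variance weights is a special case of the Gauss--Markov--Aitken theorem \cite{Aitken}; see \cite{Shahar} for an elementary treatment. With uncorrelated sources, optimal and uniform weights give errors proportional to the harmonic and arithmetic means of the variances. Kuruzov et al.\ \cite[Proposition 3.4]{Kuruzov} recently used this comparison for biased clients in federated learning. The gap between the two means is the gain that \eqref{eq:claim} misses in the example above.

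\subsection{Bias Correction and Calibration}

The model, the bias decomposition and the learnability ratio come from \cite{AA}, which is the closest earlier work. Its proof has nine steps. Given the baseline formula of Step~7, the display in Step~9 correctly evaluates the improvement under perfect correction, and our sharp bound agrees with that value. The mistake is the closing assertion that this value simplifies to the fraction in \eqref{eq:claim}. We know of no other proof or earlier correction, and we use no result of \cite{AA}. The variance estimator in Section~\ref{sec:alg} follows Grubbs \cite{Grubbs}.

\subsection{Theoretical Foundations}

Our first step applies the classical principle that an efficient estimator is uncorrelated with its difference from a competitor \cite{Rao,Hausman}. Corollary~\ref{cor:uniform} uses the identity behind Chebyshev's sum inequality \cite{HLP}, and Theorem~\ref{thm:minimax} is the standard limiting Bayes argument \cite[Chapter 5]{LC}. None of these techniques is ours. What we add is the refutation of \eqref{eq:claim}, its exact range of validity, and the observation that the bound needs no learning theory.

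\section{Theoretical Framework}\label{sec:theory}

\subsection{Bias Decomposition and Learnability}

We fix one time point and drop the index $t$. For square-integrable random vectors in $\mathbb{R}^d$, write
\[
\langle U,W\rangle=\tfrac1d\,\mathbb{E}[U^TW],\qquad \|U\|^2=\langle U,U\rangle .
\]
The mean squared error (MSE) of an estimate $\hat\theta$ is $\|\hat\theta-\theta\|^2$.

\begin{definition}[Agent Model]\label{def:model}
Agent $i$ reports $Y_i=\theta+f_i(X_i)+Z_i$, where $Z_i=\nu_i+\varepsilon_i$. The $2K$ vectors $\nu_i,\varepsilon_i$ are uncorrelated, have mean zero given $(X_1,\dots,X_K)$, and have covariances $\tau_i^2I_d$ and $\sigma_i^2I_d$. Set
\[
\beta_i^2=\|f_i(X_i)\|^2+\tau_i^2,\qquad
\lambda_i=\frac{\|f_i(X_i)\|^2}{\beta_i^2},\qquad
s_i=\beta_i^2+\sigma_i^2,\qquad
v_i=\tau_i^2+\sigma_i^2,
\]
with $\lambda_i=0$ if $\beta_i=0$. We assume $v_i>0$.
\end{definition}

Thus $s_i$ and $v_i=s_i-\lambda_i\beta_i^2$ are the errors of agent $i$ before and after perfect correction.\footnote{In \cite{AA} the squared norm of $f_i$ is not divided by $d$. Theorem~\ref{thm:main} holds under either convention, because $v_i=s_i-\lambda_i\beta_i^2$ in both. The conventions coincide for our scalar counterexamples.}

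\subsection{Weight Formulation}

\begin{definition}[Combining Rule]\label{def:rule}
A rule consists of real weights with $\sum_i w_i=1$ and square-integrable corrections $\hat f_i$. Its estimate is
\[
\hat\theta=\sum_{i=1}^K w_i\bigl(Y_i-\hat f_i(X_i)\bigr).
\]
An algorithm chooses a rule from $N$ training samples that are independent of the observation on which the rule is scored.
\end{definition}

We condition on the training data, so that the rule is fixed. An upper bound on $\eta$ for every rule then also holds on average over the data. The correction errors $g_i=f_i(X_i)-\hat f_i(X_i)$ are functions of the covariates, so Definition~\ref{def:model} gives
\begin{equation}\label{eq:orth}
\langle g_i,Z_j\rangle=0,\qquad \langle Z_i,Z_j\rangle=v_i\delta_{ij}\qquad\text{for all }i,j.
\end{equation}
These relations make precise the assumptions in Steps~2 and~5 of the proof in \cite{AA}. They are the only probabilistic facts used to prove Theorem~\ref{thm:main}. Its identity therefore also holds for fixed weights and corrections fitted in any other way, whenever \eqref{eq:orth} is assumed directly.

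Put $V=(\sum_i 1/v_i)^{-1}$. The inverse-variance weights $w_i^*$ of \cite{AA} are defined by
\begin{equation}\label{eq:key}
w_i^*v_i=V\qquad\text{for all }i.
\end{equation}
They are positive and sum to one. The \emph{oracle rule} uses these weights with $\hat f_i=f_i$, and we write $\hat\theta^*$ for its estimate. We do not assume that it is optimal.

\subsection{Performance Bounds}

Let $M_0>0$ be the MSE of the baseline, which may be any estimate. Define
\[
A=\sum_{i=1}^K w_i^*\lambda_i\beta_i^2,\qquad
S=\sum_{i=1}^K w_i^*(\beta_i^2+\sigma_i^2),\qquad
\Delta=KM_0-S .
\]
In this notation, \eqref{eq:claim} reads $\eta\le A/S+O(N^{-1/2})$.

\begin{theorem}[Sharp Performance Bound]\label{thm:main}
Every rule satisfies
\begin{equation}\label{eq:main}
\eta=\eta^*-\frac{\|\hat\theta-\hat\theta^*\|^2}{M_0},
\qquad\text{where}\qquad
\eta^*:=1-\frac{V}{M_0}=\frac{A+\Delta}{S+\Delta}.
\end{equation}
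Hence $\eta\le\eta^*$ for every algorithm and every $N$, with equality for the oracle rule. Moreover:
\begin{enumerate}
\item[(a)] If $\Delta\le0$, then \eqref{eq:claim} holds for every algorithm, with remainder zero.
\item[(b)] If $\Delta>0$, then $\eta^*>A/S$. So \eqref{eq:claim} fails for the algorithm that outputs the oracle rule, and for every algorithm whose estimate tends to $\hat\theta^*$ in mean square.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply \eqref{eq:key} twice.

\textbf{Step 1: Comparison with the oracle.}
The errors of the given rule and of the oracle rule are $e=\sum_i w_i(g_i+Z_i)$ and $e^*=\sum_i w_i^*Z_i$. By \eqref{eq:orth} and \eqref{eq:key},
\[
\langle e,e^*\rangle=\sum_i w_iw_i^*v_i=V .
\]
The case $e=e^*$ gives $\|e^*\|^2=V$. Expanding the square yields $\|\hat\theta-\hat\theta^*\|^2=\|e-e^*\|^2=\|e\|^2-V$. Since $\eta=1-\|e\|^2/M_0$, this is the first equality in \eqref{eq:main}.

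\textbf{Step 2: Comparison with the claimed bound.}
We have $S-A=\sum_i w_i^*v_i=KV$ and $S+\Delta=KM_0>0$. Therefore
\[
\frac{A+\Delta}{S+\Delta}=1-\frac{KV}{S+\Delta}=\eta^*,
\qquad
\frac AS=1-\frac{KV}{S}.
\]
So $\eta^*\le A/S$ exactly when $\Delta\le0$. Neither number depends on $N$, and (a) and (b) follow.
\end{proof}

For the plain average, expanding the square gives
\[
M_0=\frac1{K^2}\Bigl(\sum_i s_i+\sum_{i\ne j}\langle f_i(X_i),f_j(X_j)\rangle\Bigr).
\]
Step~7 of \cite{AA} takes the cross terms to be zero. In that case the sign of $\Delta$ is easy to read.

\begin{corollary}[Uniform Baseline]\label{cor:uniform}
If $M_0=K^{-2}\sum_i s_i$, then \eqref{eq:claim} holds for all algorithms if and only if
\begin{equation}\label{eq:criterion}
\sum_{i<j}\frac{(s_i-s_j)(v_i-v_j)}{v_iv_j}\le0 .
\end{equation}
If all $s_i$ are equal, or all $v_i$ are equal, the bound $\eta\le A/S$ holds and is attained. For identical agents it is $\eta\le\lambda\beta^2/(\beta^2+\sigma^2)$, as in Corollary~1 of \cite{AA}.
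\end{corollary}

\begin{proof}
Since $\sum_i w_i^*=1$,
\[
K\Delta=\sum_i s_i-K\sum_i w_i^*s_i=\sum_{i<j}(s_i-s_j)(w_j^*-w_i^*).
\]
By \eqref{eq:key}, this is $V$ times the sum in \eqref{eq:criterion}. Now apply Theorem~\ref{thm:main}.
\end{proof}

In particular, for $K\ge2$ the claim fails whenever the agents have the same strict ranking by accuracy before and after correction.

Learnability does control the gain if the baseline is already well weighted.

\begin{corollary}[Optimally Weighted Baseline]\label{cor:learn}
Suppose $\langle f_i(X_i),f_j(X_j)\rangle=0$ for $i\neq j$. The least MSE of a rule with all $\hat f_i=0$ is $(\sum_i1/s_i)^{-1}$. Against this baseline, the sharp bound is
\begin{equation}\label{eq:learn}
\eta\le\sum_{i=1}^K w_i^*\,\frac{\lambda_i\beta_i^2}{\beta_i^2+\sigma_i^2}.
\end{equation}
\end{corollary}

\begin{proof}
The uncorrected errors $f_i(X_i)+Z_i$ are orthogonal with squared norms $s_i$. Step~1, with these in place of the $Z_i$ and with $g_i=0$, gives the least MSE. Then $\eta^*=1-\sum_i V/s_i=\sum_i w_i^*(1-v_i/s_i)$.
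\end{proof}

One might read ``any algorithm'' more widely, allowing arbitrary estimates that are scored on their own training data. No bound below $1$ can then hold for every trajectory, since the estimate $0$ is perfect when $\theta_t\equiv0$. For Gaussian errors, the bound $\eta^*$ remains valid in the worst case over trajectories.

\begin{theorem}[Unrestricted Estimators]\label{thm:minimax}
Let the $Z_{i,t}\sim\mathcal N(0,v_iI_d)$, for $i\le K$ and $t\le T$, be independent of one another and of the covariates, whose law does not depend on the trajectory. For any measurable estimates $\hat\theta_t$ computed from all reports and covariates,
\[
\sup_{\theta_1,\dots,\theta_T}\ \frac1T\sum_{t=1}^T\|\hat\theta_t-\theta_t\|^2\ge V .
\]
\end{theorem}

\begin{proof}
Draw the $\theta_t$ from $\mathcal N(0,\rho I_d)$, independently of one another, the errors and the covariates. Given the covariates, the data are equivalent to the values $\theta_t+Z_{i,t}$. Multiplying the Gaussian densities shows that each coordinate of each $\theta_t$ has posterior variance $(1/\rho+\sum_i1/v_i)^{-1}$. No estimate has a smaller conditional squared error than this variance. The supremum is at least the average over the prior, and we let $\rho\to\infty$.
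\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{A Learner Without Ground Truth}

The failure of \eqref{eq:claim} does not depend on being handed the oracle rule. Let $d=1$, $K=3$ and $f_i(x)=c_ix$. Let the $X_{i,t}$ be uniform on $\{-1,1\}$ and let $Z_{i,t}\sim\mathcal N(0,v_i)$, all independent. The numbers $c_i$ and $v_i$ and the trajectory $\theta_t$ are unknown.

For each cyclic shift $(i,j,k)$ of $(1,2,3)$, compute
\begin{align*}
\hat c_i&=\frac1N\sum_{t=1}^N X_{i,t}(Y_{i,t}-Y_{j,t}),\\
\hat v_i&=\max\Bigl\{\frac1N,\ \frac1N\sum_{t=1}^N (Y_{i,t}-Y_{j,t})(Y_{i,t}-Y_{k,t})-\hat c_i^{\,2}\Bigr\}.
\end{align*}
Output the corrections $\hat f_i(x)=\hat c_ix$ and weights $\hat w_i$ proportional to $1/\hat v_i$.

\subsection{Convergence Analysis}

\begin{theorem}[Convergence to the Sharp Bound]\label{thm:conv}
For this algorithm, $\eta\to\eta^*$ almost surely and in expectation as $N\to\infty$.
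\end{theorem}

\begin{proof}
The parameter $\theta_t$ cancels in each difference of reports. The two sample averages therefore have i.i.d.\ square-integrable terms, with means $c_i$ and $c_i^2+v_i$. Hence $\hat c_i\to c_i$ almost surely and in mean square, and $\hat w_i\to w_i^*$ almost surely. As $0\le\hat w_i\le1$, the weights also converge in mean square. Given the training data,
\[
\|\hat\theta-\hat\theta^*\|^2=\sum_i v_i(\hat w_i-w_i^*)^2+\sum_i\hat w_i^2(\hat c_i-c_i)^2 .
\]
This tends to zero almost surely and in expectation, and \eqref{eq:main} completes the proof.
\end{proof}

\section{Numerical Examples}

\subsection{Two Agents}

Replace the variances $(1,3)$ in the introduction by $(1,r)$. Then $A/S=0$, $V=r/(1+r)$ and $M_0=(1+r)/4$, so
\[
\eta^*=\Bigl(\frac{r-1}{r+1}\Bigr)^2 .
\]
The claimed limit is zero, while the true limit can be arbitrarily close to one.

\subsection{Three Agents}

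In Section~\ref{sec:alg}, take $(c_i)=(1,0,0)$, $(\tau_i^2)=(0,3,3)$ and all $\sigma_i^2=1$. Then
\[
(v_i)=(1,4,4),\quad (s_i)=(2,4,4),\quad (w_i^*)=\bigl(\tfrac23,\tfrac16,\tfrac16\bigr),\quad V=\tfrac23,\quad A/S=\tfrac14 .
\]
The plain average has $M_0=10/9$, so the learner's improvement tends to $2/5$. By Corollary~\ref{cor:learn}, every uncorrected weighted average has $M_0\ge1$, which gives $\eta^*\ge1/3>1/4$. No choice of baseline weights can therefore rescue \eqref{eq:claim}.

\subsection{The Four-Agent Configuration of Alamouti and Arjomandi}

The parameters in Section~5.3.2 of \cite{AA} give the following values.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\lambda_i$ & $\beta_i$ & $\sigma_i$ & $s_i$ & $v_i$ & $w_i^*$ (rounded)\\
\midrule
0.75 & 0.40 & 0.10 & 0.1700 & 0.0500 & 0.4916\\
0.60 & 0.45 & 0.12 & 0.2169 & 0.0954 & 0.2576\\
0.50 & 0.50 & 0.15 & 0.2725 & 0.1475 & 0.1666\\
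0.30 & 0.60 & 0.20 & 0.4000 & 0.2920 & 0.0842\\
\bottomrule
\end{tabular}
\end{center}
Both $s_i$ and $v_i$ increase down the table, so \eqref{eq:criterion} fails. With the baseline formula of \cite{AA}, we find $A\approx0.1202$, $S\approx0.2185$ and $\Delta\approx0.0463$. Thus
\[
A/S\approx0.550,\qquad \eta^*\approx0.629 .
\]
The value $0.630$ computed in Section~5.3.3 of \cite{AA} is, up to a small arithmetic discrepancy, $\eta^*$. It exceeds the bound asserted in that paper's Theorem~1.

\section{Discussion}

\subsection{What Makes the Proof Simpler}

The argument in \cite{AA} takes an infinite-sample limit under regularity conditions, optimizes the weights with Lagrange multipliers, and returns to finite samples through a regression rate. Step~1 above replaces all three with one inner product. It compares an arbitrary rule directly with the oracle, and collects the errors in the weights and in the corrections into one square. That square enters \eqref{eq:main} with a minus sign. Finite data can only lower the improvement, so an upper bound needs no rate.

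\subsection{Limitations}

Theorem~\ref{thm:main} concerns the scalar-weight combinations of \cite{AA}, under the orthogonality relations \eqref{eq:orth}. Theorem~\ref{thm:minimax} lifts the restriction on the estimator only for Gaussian errors and worst-case trajectories. The oracle always attains $\eta^*$, but a learner without ground truth need not approach it outside models such as that of Section~\ref{sec:alg}: a bias common to all agents cannot be told apart from a shift in $\theta_t$. We make no claim about the sample complexity and convergence theorems of \cite{AA}.

\section{Conclusion}

The bound $A/S$ claimed in \cite{AA} is valid exactly when $\Delta\le0$, and the sharp bound is always $(A+\Delta)/(S+\Delta)$. Both facts follow from $w_i^*v_i=V$, at every sample size. When the agents' systematic biases are orthogonal, the gain due to bias learning alone is limited by the weighted average of ratios in \eqref{eq:learn}.

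\end{document}
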